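# Certifying the state of a Markov decision process under attacks on its control and observation channels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how a decision-maker can defend a finite Markov decision process (MDP) when an adversary corrupts both its actions and its observations. The adversary knows the model, the defence and the entire past. The only secret is the current randomized action, which reaches the sensors only through the plant. For every communicating MDP, we determine exactly which manipulations can be sustained without detection. They are described by a finite graph built from an equivalence relation on the states, and a single sequential test confines every attack to this graph. It follows that, for almost every MDP, arbitrarily little randomization forces an undetected adversary to report the true state in all but a vanishing fraction of rounds. Whenever the state can be certified in this sense, the minimax loss before detection over $n$ rounds is $O(n/\log n)$, and a five-state example attains this order. The same example shows that the square-root law of the control channel fails for the observation channel. Finally, for attacks on the observations of any communicating MDP, we identify the max-min average reward as the value of an explicit partially observed MDP.

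## 1 Introduction

An attack on a control system is most dangerous when it goes unnoticed. Russo and Proutiere [1] made this precise for attacks on the control channel of an MDP. They measured stealthiness by the information rate that governs detection delay, and optimized the attack against a fixed victim. They closed by asking how attacks can be made more detectable, how to treat the max-min problem between the two agents, and what happens when the observations are attacked.

Attacks on the observations raise a new difficulty. A victim with honest sensors can measure the damage she suffers. With corrupted sensors, she may see a perfectly normal trajectory while the plant is somewhere else. She can respond by randomizing her actions and checking that the reports react correctly. However, the plant may be in a state that reveals more about her action than the reported state would, and the adversary can use this surplus to cover further lies. It is therefore unclear whether randomization certifies anything in a general MDP.

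We prove four results, all against arbitrary history-dependent attacks.

1. We characterize the manipulations that can be sustained without detection, and construct one detector that excludes all others (Theorem 1).
2. We give a necessary and sufficient condition for the state to be certifiable (Theorem 2). It holds whenever the numbers $\sum_{s'}\max_aP(s'|s,a)$ differ from state to state, and hence for almost every MDP.
3. Under this condition, the minimax loss before detection is $O(n/\log n)$, and it is $O(n^{1-\beta})$ for ergodic MDPs (Theorem 3). The first order cannot be improved, and no $\beta>0$ works for all ergodic MDPs (Theorem 5).
4. For attacks on the observations, we find the max-min average reward, whether or not the state can be certified (Theorem 4).

*Structure of the paper.* Section 2 reviews earlier work and fixes notation. Section 3 gives the model and the general results, and Section 4 gives examples and lower bounds. The proofs are in the appendix.

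## 2 Related work and preliminaries

**Stealthy attacks on MDPs.** Following [1], Santi et al. [2] characterized perfectly covert stationary attacks on the actuator. Santi, Chen and Gündüz [3] proved a square-root law: under an identifiability assumption, an actuator attack with information rate $I$ changes the average reward by $O(\sqrt I)$. Das et al. [4] related almost sure detection to singularity of trajectory laws. These works assume honest sensors. Franzmeyer et al. [5] optimize attacks on the observations under a divergence constraint, for an adversary who sees the last action before reporting. Rani and Franceschetti [6] detect attacks on both channels by exploiting errors in the adversary's model. Our adversary makes no such errors.

**Dynamic watermarking.** Private randomization was introduced as a defence by Mo and Sinopoli [7]. For several classes of linear systems, Satchidanandan and Kumar [8] proved that a sensor that passes suitable tests adds distortion of zero power. They also described the securable subspace of a linear system [9]. Tang, Song and Gupta [10] gave a watermarking algorithm for finite MDPs, with bounds on false alarms and delay. For a relay on a memoryless channel, Graves and Wong [11] found a necessary and sufficient condition for detecting manipulations. The results of [8, 11] are the closest antecedents of Theorems 1 and 2. To our knowledge, no such characterization was known for MDPs with corrupted sensors.

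**Tools from other areas.** Our equivalence relation combines the channel comparisons of Blackwell [12] and Shannon [13] with the partition refinement of probabilistic bisimulation [14]. The logarithm of $\sum_{s'}\max_aP(s'|s,a)$ is the maximal leakage of [15]. Mechanism design uses data processing to enforce truthful reports [16], and duality to turn detectability into a score [17]. The new ingredient here is an ordering of the states that makes these arguments work when the true channel is hidden and influenced by the adversary.

**Markov decision processes.** We consider finite sets $S$ and $A$, transition laws $P(s,a)=P(\cdot|s,a)$, and a reward $r:S\times A\to[0,1]$. Let $K=|S|$, and let $p_{\min}$ be the smallest positive transition probability. Each state defines a channel $W_s(s'|a)=P(s'|s,a)$ from actions to next states. We write $\operatorname{succ}(s)$ for the states that some action reaches from $s$ with positive probability.

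Throughout, the MDP is *communicating*, meaning that the successor graph is strongly connected. Its optimal average reward $h^\star$ then does not depend on the initial state [18]. It is *ergodic* if every stationary deterministic policy induces an irreducible chain. For $E\subseteq S$ we put
$$\Lambda_E(s)=\sum_{s'\in E}\max_aP(s'|s,a).$$

## 3 Defending the control and observation channels

### 3.1 The attack model

**Problem description.** A *threat model* consists of two objects.

- A set $\Sigma$ of maps $A\to A$, which contains the identity and is closed under composition. These are the possible alterations of the action.
- A partition $\mathcal C_0$ of $S$. Trusted sensors reveal the cell of the state, and $\mathcal C_0=\{S\}$ means that there are none.

Given a partition $\mathcal C$, a *$\mathcal C$-move* is a pair $m=(\sigma,\kappa)$, where $\sigma\in\Sigma$ and $\kappa:S\to S$ maps each cell of $\mathcal C$ into itself.

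The adversary chooses the initial state $s_0$ and a report $o_0$ in the same cell of $\mathcal C_0$. In round $t$, the victim draws $a_t$ from a law $\pi_t$ determined by her history $\mathcal H_t=(o_0,a_0,\dots,o_t)$. The adversary draws a $\mathcal C_0$-move $m_t=(\sigma_t,\kappa_t)$ from a law determined by the complete history $\mathcal F_t$, which also contains $s_0,\dots,s_t$ and all earlier moves. The two draws are independent given $\mathcal F_t$. Then
$$s_{t+1}\sim P(s_t,\sigma_t(a_t)),\qquad o_{t+1}=\kappa_t(s_{t+1}).$$
The victim earns $r(s_t,a_t)$ but does not observe it. At a state $s$, we identify moves that differ only in the values of $\kappa$ outside $\operatorname{succ}(s)$.

Taking all maps for $\Sigma$ and singletons for $\mathcal C_0$ gives the model of [1]. Taking $\Sigma=\{\mathrm{id}\}$ gives attacks on the observations. With all maps and $\mathcal C_0=\{S\}$, both channels are compromised, and the two ends may share any information with a delay of one round. Some delay is necessary: a sensor that knew $a_t$ could simply report a sample of $P(o_t,a_t)$.

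**Defences.** Let $\mathbb P_0$ be the law without attack. Statements about $\mathbb P_0$ are understood to hold for every initial state. A *detector of level $\delta$* is a stopping time $T$ for $(\mathcal H_t)$ with $\mathbb P_0(T<\infty)\le\delta$. A policy is *$\eta$-exploring* if $\pi_t(a)\ge\eta$ for all actions and histories, and *exploring* if this holds for some $\eta>0$. We extend the information rate of [1] to arbitrary attacks by setting
$$I=\limsup_{n\to\infty}\frac1n\sum_{t<n}i_t,\qquad i_t=\mathbb E\,\mathrm{KL}\big(\mathbb P(o_{t+1}=\cdot\,|\mathcal H_t,a_t),\,P(o_t,a_t)\big).$$

### 3.2 Undetectable manipulations

A move acts linearly on channels by
$$(mW)(o'|a)=\sum_{s':\,\kappa(s')=o'}W(s'|\sigma(a)).$$
Applying $m$ and then $m'$ amounts to the move $m'm=(\sigma\circ\sigma',\kappa'\circ\kappa)$. Starting from $\mathcal C_0$, define
$$\mathcal P_j(s)=\operatorname{conv}\{mW_s:\ m\text{ is a }\mathcal C_j\text{-move}\}.$$
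Two states $s,o$ share a cell of $\mathcal C_{j+1}$ if they share a cell of $\mathcal C_j$ and $\mathcal P_j(s)=\mathcal P_j(o)$. The last equality says that each of $W_s,W_o$ can imitate the other by a random $\mathcal C_j$-move. The partitions are constant from $j=K-1$ onwards. Call the limit $\mathcal C$, and write $s\sim o$ if $s$ and $o$ share a cell of $\mathcal C$.

**Definition 1 (Covert move).** Let $s\sim o$. A *simulation* at $(s,o)$ is a distribution $\mu$ on $\mathcal C$-moves with $\sum_m\mu(m)\,mW_s=W_o$. A move is *covert* at $(s,o)$ if it lies in the support of some simulation. Round $t$ is *covert* if $s_t\sim o_t$ and $m_t$ is covert at $(s_t,o_t)$. Otherwise it is a *violation*.

Let $V_t$ be the indicator of a violation in round $t$, and let $N_n=\sum_{t<n}V_t$. The first theorem says that the adversary can keep using every covert move without being detected, and cannot sustain anything else.

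**Theorem 1.** *Fix a communicating MDP and a threat model.*

*(i) There is a stationary attack $\phi^\circ$ that uses every covert move with positive probability at every pair $s\sim o$, and is perfectly stealthy. That is, from any $s_0\sim o_0$ and under any policy, the victim's history has exactly the unattacked law started at $o_0$.*

*For each $\eta>0$ there are $C,\alpha>0$ such that every $\eta$-exploring policy has the following two properties.*

*(ii) For each $\delta\in(0,1)$ there is a detector of level $\delta$ such that, under every attack,*
$$\mathbb P\Big(N_n\le Cn^{1-\alpha}\sqrt{\log(2/\delta)}\ \text{ for all }n\le T\Big)\ge1-\delta,$$
*and $N_n/n\to0$ almost surely on $\{T=\infty\}$.*

*(iii) Every attack satisfies $\limsup_n\mathbb EN_n/n\le CI^\alpha$.*

**A local certificate.** The proof starts from a statement about $K$ rounds. In a *test run from $o$*, the first report is $o_0=o$, the state $s_0$ may be random, and the actions are independent and uniform. The attack is arbitrary and may use additional initial information. The run is *$j$-exact* if $(a_0,o_1,\dots,a_{j-1},o_j)$ has the unattacked law started at $o$.

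**Lemma 1.** *There is a total order on the cells of $\mathcal C$, written $\preceq$ on states, with the following property. In every $K$-exact test run from $o$ with $s_0\preceq o$ almost surely, round $0$ is almost surely covert.*

**Lemma 2.** *There is a function $F(o_0,a_0,\dots,a_{K-1},o_K)$ that has mean zero in every unattacked test run, and satisfies $\mathbb EV_0\le\mathbb EF$ in every test run with $s_0\preceq o_0$ almost surely.*

**The detector.** The victim cannot check whether $s_t\preceq o_t$. This condition is automatic in two cases: when the report is a fixed maximal state $s^\star$, and when the previous round was covert. Thus trust is restored at each report of $s^\star$, and is then passed from one round to the next at some loss.

Let $\tau_t$ be the number of rounds since $s^\star$ was last reported. Here $\tau_t=0$ if $o_t=s^\star$, and $\tau_t=\infty$ before the first such report. Put $B=\max|F|$ and $\lambda=1/(2+2B)$. The detector monitors
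$$Y_n=\sum_{t<n}\lambda^{\tau_t}Z_t,\qquad Z_t=F(o_t,a_t,\dots,o_{t+K})\prod_{k=t}^{t+K-1}\frac1{|A|\,\pi_k(a_k)}.$$
It raises an alarm if $Y_n$ is too large, or if $\tau_t$ is large too often. The thresholds are given in Appendix A.2.

### 3.3 Securable processes

The *covert graph* has the pairs $s\sim o$ as its vertices. It has an edge $(s,o)\to(s',\kappa(s'))$ for each $s'\in\operatorname{succ}(s)$ and each move $(\sigma,\kappa)$ that is covert at $(s,o)$. Its *diagonal* consists of the pairs $(s,s)$.

**Definition 2 (Securable MDP).** The MDP is *securable* in a threat model if

- (a) no edge of the covert graph leaves the diagonal, and
- (b) the diagonal can be reached from every vertex.

Let $M_n=\#\{t<n:\ o_t\ne s_t\}$ be the number of false reports.

**Theorem 2.** *Fix an exploring policy.*

*If the MDP is securable, then under every attack the detector of Theorem 1 ensures that $M_n/n\to0$ almost surely on $\{T=\infty\}$. Moreover, $\limsup_n\mathbb EM_n/n\le C'I^\alpha$ for a constant $C'$ that does not depend on the attack.*

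*If the MDP is not securable, then some perfectly stealthy attack has $\liminf_nM_n/n>0$ almost surely.*

In particular, whether randomization certifies the state does not depend on how much of it is used, or on which exploring policy is played.

**Corollary 1.** *If the numbers $\Lambda_S(s)$, $s\in S$, are pairwise distinct, then the MDP is securable in every threat model. If $|A|\ge2$, this holds for Lebesgue-almost every transition kernel.*

### 3.4 The max-min problem

**Loss before detection.** We now let the victim choose both her policy and her detector. For a fixed $\delta\in(0,1)$, define
$$\mathcal R_n=\inf_{\pi,\,T}\ \sup_{\text{attacks}}\ \mathbb E\sum_{t<T\wedge n}\big(h^\star-r(s_t,a_t)\big).$$
The infimum is over all policies and all detectors of level $\delta$. The supremum includes the absence of an attack, so $\mathcal R_n$ also counts the cost of randomizing.

**Theorem 3.** *Every securable MDP satisfies $\mathcal R_n=O(n/\log n)$. If it is also ergodic, then $\mathcal R_n=O(n^{1-\beta})$ for some $\beta>0$.*

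Almost every kernel is ergodic. Hence, for almost every MDP with at least two actions, an adversary who holds both channels causes a vanishing loss per round before detection.

**Attacks on the observations.** When $\Sigma=\{\mathrm{id}\}$, the covert graph has an explicit form. Let $\bar P$ be the transition matrix of the uniform policy. For $s'\in\operatorname{succ}(s)$, let
$$\ell(s,s')=\Big(\frac{P(s'|s,a)}{|A|\,\bar P(s'|s)}\Big)_{a\in A}$$
be the posterior law of a uniform action given the transition. The *signal* $\omega_j(s,s')$ consists of $\ell(s,s')$ and the $\mathcal C_j$-cell of $s'$. Write $\omega$ for the signal built from $\mathcal C$.

**Proposition 1.** *Let $\Sigma=\{\mathrm{id}\}$. Then $\mathcal P_j(s)=\mathcal P_j(o)$ if and only if the law of $\omega_j(s,\cdot)$ under $\bar P(\cdot|s)$ equals the law of $\omega_j(o,\cdot)$ under $\bar P(\cdot|o)$. For $s\sim o$, a move is covert if and only if it sends each $s'\in\operatorname{succ}(s)$ to some $o'\in\operatorname{succ}(o)$ with $\omega(o,o')=\omega(s,s')$. Hence securability is decidable in polynomial time for rational kernels.*

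We can then solve the game even when the MDP is not securable. Say that the victim *secures* $v\ge0$ if, for every $\delta>0$, she has a policy and a detector of level $\delta$ such that, under every attack,
$$\liminf_{n\to\infty}\frac1n\sum_{t<n}r(s_t,a_t)\ge v\quad\text{almost surely on }\{T=\infty\}.$$

Consider also the following partially observed MDP, which has no adversary. The initial state is drawn from the stationary law $\nu$ of $\bar P$. The controller sees only the $\mathcal C$-cell of $s_0$, her own actions, and the signals $\omega(s_t,s_{t+1})$. Let $v_n$ be its optimal expected average reward over $n$ rounds.

**Theorem 4.** *Let $\Sigma=\{\mathrm{id}\}$. For every communicating MDP, $v_n$ converges, and its limit is the supremum of the rewards that the victim can secure.*

A malicious sensor is therefore worth exactly as much as an honest sensor that reports only the signal.

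## 4 Examples

### 4.1 The inventory control problem and a ring

**Inventory control.** In the example of [1], $S=A=\{0,\dots,N\}$ and $s'=(\min(N,s+a)-d)^+$, where the demand $d$ is Poisson. Therefore
$$\Lambda_S(s)=\sum_{s'}\ \max_{s\le u\le N}\mathbb P\big((u-d)^+=s'\big).$$
Each term is nonincreasing in $s$. The term $s'=0$ equals $\mathbb P(d\ge s)$, which is strictly decreasing. By Corollary 1, the problem is securable even when both channels are compromised.

**A ring.** Let $S=\mathbb Z/N\mathbb Z$, and let the law of $s'-s$ depend only on the action. Assume that the MDP is communicating, and take $\Sigma=\{\mathrm{id}\}$ and $\mathcal C_0=\{S\}$. All states are equivalent, and the signals depend only on the increments. Under the uniform initial law, the state stays uniform given the signals and the actions. By Theorem 4, the max-min reward is $\max_a\frac1N\sum_sr(s,a)$, so the sensor is worthless.

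### 4.2 Self-amplifying attacks

The next example shows that the gradual loss of trust in Section 3.2 really occurs.

**Description.** Fix $\zeta\in[0,1/2]$. The states are $\mathsf g_0,\mathsf g_1,\mathsf b_0,\mathsf b_1,\mathsf z$, and the actions are $0,1,\mathsf{reset}$.

From $\mathsf z$, each of $\mathsf g_0,\mathsf g_1$ has probability $1/4$. The states $(\mathsf b_0,\mathsf b_1)$ have probabilities $(1/3,1/6)$ under action $0$, and $(1/6,1/3)$ under the other actions.

From any other state, $\mathsf{reset}$ leads to $\mathsf z$. An action $a\in\{0,1\}$ leads to $\mathsf z$ with probability $\zeta$, and otherwise acts as follows.

| Current state | Next state |
|---|---|
| $\mathsf g_a$ | uniform on $\{\mathsf g_0,\mathsf g_1\}$ |
| $\mathsf g_{1-a}$ | $\mathsf b_a$ with probability $1/2$, otherwise uniform on $\{\mathsf g_0,\mathsf g_1\}$ |
| $\mathsf b_0$ or $\mathsf b_1$ | $\mathsf b_a$ |

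The *right* action is $i$ in state $\mathsf g_i$ and $\mathsf{reset}$ elsewhere. It earns $1$ and the other actions earn $0$, so $h^\star=1$. The threat model is $\Sigma=\{\mathrm{id}\}$ and $\mathcal C_0=\{S\}$.

**Theorem 5.** *This MDP is securable, and it is ergodic if $\zeta>0$.*

*(i) There is $c=c(\delta)>0$ such that $\mathcal R_n\ge c\,n^{1-68\zeta}/\log n-1$ for $n\ge2$. In particular, $\mathcal R_n=\Theta(n/\log n)$ when $\zeta=0$.*

*(ii) Let the victim play each action that is wrong for the reported state with probability $\eta\in(0,1/4]$. For every $\varepsilon\in(0,1/4)$, some attack with $I\le\varepsilon$ lowers her long-run expected average reward by at least $c'\varepsilon^{17(\zeta+2\eta)}$, where $c'>0$ is an absolute constant.*

The mechanism is as follows. In the $\mathsf b$-states, the plant reveals the action. A small probability of being there unnoticed therefore pays for a proportional amount of lying in the $\mathsf g$-states. These lies cause wrong actions, which send more probability to the $\mathsf b$-states. An imperceptible seed thus grows exponentially, unless the victim interrupts it at a cost.

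Part (ii) shows that neither the square-root law of [3], nor a power law with any other universal exponent, holds for attacks on the observations.

## 5 Conclusions

We have described what a randomizing controller can verify about a finite MDP whose channels are compromised. Generically she can verify the whole state, and so retain the optimal average reward until an alarm is raised. For attacks on the observations, the max-min reward is the value of a partially observed MDP. Convergence can be as slow as $1/\log n$, because lies can amplify themselves. Two questions remain open: the exact order of $\mathcal R_n$ for a given MDP, and the max-min reward of a non-securable MDP when both channels are attacked.

## Appendix

### Broader impact

The results tell a designer when private randomization can replace a trusted sensor. They also identify the systems for which it cannot, and which therefore need another form of protection.

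### Limitations of the work

The model is finite and known to the victim, and the current action must stay hidden from the sensors for one round. The adversary chooses the initial state and learns past actions. This strengthens the guarantees, but our converse results rely on it. The constants are not optimized. The score $F$ comes from a finite linear program, which we do not claim can be solved efficiently.

### A.1 The local certificate

Let $E$ be a cell of $\mathcal C_j$. The functional $W\mapsto\sum_{s'\in E}\max_aW(s'|a)$ is convex, and $\mathcal C_j$-moves do not increase it. Its maximum over $\mathcal P_j(s)$ is therefore $\Lambda_E(s)$. Hence
$$\Lambda_E\text{ is constant on each cell of }\mathcal C_{j+1}.\tag{1}$$

**Lemma 3.** *Let $E\subseteq S$ and $o\in S$. Let $s$ and $m=(\sigma,\kappa)$ be a random state and move with $\mathbb E[mW_s]=W_o$. Assume that, almost surely,*

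- *$\Lambda_E(s)\le\Lambda_E(o)$, and*
- *whenever $\kappa(s')\in E$ and $P(s'|s,\sigma(a))>0$ for some $a$, we have $s'\in E$.*

*Then, almost surely, $\Lambda_E(s)=\Lambda_E(o)$, and every $s'\in E\cap\operatorname{succ}(s)$ satisfies $\kappa(s')\in E$ and $P(s'|s,\sigma(a))>0$ for some $a$.*

*Proof.* For $o'\in E$, let $a(o')$ maximize $P(o'|o,\cdot)$. Then
$$\Lambda_E(o)=\sum_{o'\in E}\mathbb E\big[(mW_s)(o'|a(o'))\big]=\mathbb E\sum_{s'\in E:\ \kappa(s')\in E}P\big(s'\,|\,s,\sigma(a(\kappa(s')))\big)\le\mathbb E\Lambda_E(s)\le\Lambda_E(o).$$
Equality holds throughout. So every positive term of $\Lambda_E(s)$ appears, with its full value, in the sum over $s'$. ∎

By (1), Lemma 3 applies to any simulation and any cell of $\mathcal C$. Thus, if $(\sigma,\kappa)$ is covert at $(s,o)$, then for every $s'\in\operatorname{succ}(s)$,
$$P(s'|s,\sigma(a))>0\text{ for some }a,\quad\text{and hence}\quad\kappa(s')\in\operatorname{succ}(o).\tag{2}$$

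**Proof of Lemma 1.** We construct total orders $\preceq_j$ on the cells of $\mathcal C_j$ with the following property.

> $(H_j)$ In every $j$-exact test run from $o$ with $s_0\preceq_jo$ almost surely, $s_0$ lies almost surely in the $\mathcal C_j$-cell of $o$.

For $j=0$ any order will do, by the definition of the threat model.

*The next order.* Assume $(H_j)$, and list the cells of $\mathcal C_j$ in decreasing order as $E_1,\dots,E_k$. For $\theta\in[0,1]^{A\times S}$, let
$$f_s(\theta)=\max_{W\in\mathcal P_j(s)}\langle\theta,W\rangle\ge0.$$
Compare states lexicographically: first by $\preceq_j$, then by $\Lambda_{E_1},\dots,\Lambda_{E_k}$ in turn, and then by $\int f_s^2\,d\theta$. By (1), all these keys are constant on the cells of $\mathcal C_{j+1}$. Break the remaining ties between those cells arbitrarily, and call the result $\preceq_{j+1}$.

Take a $(j+1)$-exact test run from $o$ with $s_0\preceq_{j+1}o$. By $(H_j)$, the first keys of $s_0$ and $o$ agree. Exactness also gives
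$$\mathbb E[m_0W_{s_0}]=W_o.\tag{3}$$

*The first move preserves the cells.* We show by induction on $i$ that, almost surely,
$$\Lambda_{E_i}(s_0)=\Lambda_{E_i}(o)\qquad\text{and}\qquad\kappa_0\big(E_i\cap\operatorname{succ}(s_0)\big)\subseteq E_i.$$
Assume this for the smaller indices. The lexicographic rule then gives $\Lambda_{E_i}(s_0)\le\Lambda_{E_i}(o)$.

Condition on an event $\{a_0=a,\ o_1=o'\}$ of positive probability, with $o'\in E_i$. The continuation from round $1$ is a $j$-exact test run from $o'$. Successors in $E_1,\dots,E_{i-1}$ are reported in their own cells, so $s_1$ lies in none of these cells. This means that $s_1\preceq_jo'$, and $(H_j)$ gives $s_1\in E_i$.

Thus $o_1\in E_i$ implies $s_1\in E_i$ almost surely. Since $a_0$ is uniform and independent of $(s_0,m_0)$, this is the second assumption of Lemma 3. That lemma completes the induction on $i$. In particular, $m_0$ is a $\mathcal C_j$-move at $s_0$.

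*The polytopes agree.* Apply any $\mathcal C_j$-move $m'$ to (3). Since $m'm_0W_{s_0}\in\mathcal P_j(s_0)$, we obtain $f_o\le\mathbb Ef_{s_0}$. All earlier keys agree, so the lexicographic rule gives the last inequality in
$$\int f_o^2\le\int(\mathbb Ef_{s_0})^2\le\mathbb E\int f_{s_0}^2\le\int f_o^2.$$
Equality and continuity imply that $f_{s_0}=f_o$ on the cube, almost surely. The entries of every channel sum to $|A|$, so shifting and rescaling $\theta$ shows that the support functions agree in every direction. Hence $\mathcal P_j(s_0)=\mathcal P_j(o)$, which proves $(H_{j+1})$.

*Conclusion.* Let $\preceq$ be $\preceq_K$. Since $\mathcal C_{K-1}=\mathcal C_K=\mathcal C$, the step $j=K-1$ shows that $s_0\sim o$ and that $m_0$ is a $\mathcal C$-move. Suppose that $(s_0,m_0)=(s,m)$ has probability $p>0$. By (3),
$$W_o=p\,mW_s+(1-p)W\qquad\text{for some }W\in\mathcal P_{K-1}(o)=\mathcal P_{K-1}(s).$$
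So $m$ lies in the support of a simulation at $(s,o)$. ∎

**Proof of Lemma 2.** Fix $o$. There are finitely many deterministic choices of an initial state $s_0\preceq o$ in the $\mathcal C_0$-cell of $o$ and of an attack for $K$ rounds. Every test run under consideration is a mixture of these. For the $i$-th choice, let $u_i$ be the law of the victim's history, and let $e_i\in\{0,1\}$ be the value of $V_0$. Let $u^\circ$ be the unattacked law. The linear program
$$\max\Big\{\sum_ix_ie_i:\ x\ge0,\ \sum_ix_iu_i=u^\circ\Big\}$$
is feasible. Its constraints force $\sum_ix_i=1$, so its value is $0$ by Lemma 1. Duality gives a vector $F$ with $\langle F,u^\circ\rangle=0$ and $\langle F,u_i\rangle\ge e_i$ for all $i$. ∎

### A.2 Analysis of the detector

**A pathwise bound.** Fix an $\eta$-exploring policy and an attack. By a change of measure, $\mathbb E[Z_t|\mathcal F_t]$ is the mean of $F$ in the test run obtained by switching to uniform actions in round $t$. The switch does not change the conditional law of $V_t$. Lemma 2 and the bound $|F|\le B$ therefore give
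$$\mathbb E[V_t-Z_t\,|\,\mathcal F_t]\le(1+B)\,\mathbf 1\{s_t\succ o_t\}.$$

Let $w_t=\lambda^{\tau_t}$, and set $w_{-1}V_{-1}=0$. Suppose that $w_t>0$ and $s_t\succ o_t$. Then $o_t\ne s^\star$, so $t\ge1$ and $w_t=\lambda w_{t-1}$. Also $V_{t-1}=1$, because a covert round ends in equivalent states. Since $\lambda(1+B)=1/2$, it follows that
$$X_t=w_t(V_t-Z_t)-\tfrac12w_{t-1}V_{t-1}\qquad\text{satisfies}\qquad\mathbb E[X_t|\mathcal F_t]\le0.$$
Summing gives $\frac12\sum_{t<n}w_tV_t\le Y_n+\sum_{t<n}X_t$. With $U_n(L)=\#\{t<n:\tau_t>L\}$, we obtain, for every $L$,
$$N_n\le2\lambda^{-L}\Big(Y_n+\sum_{t<n}X_t\Big)+U_n(L).\tag{4}$$
Both $X_t$ and $w_tZ_t$ are $\mathcal F_{t+K}$-measurable, and bounded in absolute value by $b=(2+B)\eta^{-K}$.

**Concentration.** Suppose that $\xi_t$ is $\mathcal F_{t+k}$-measurable, with $|\xi_t|\le1$ and $\mathbb E[\xi_t|\mathcal F_t]\le0$. Applying Azuma's inequality to each residue class modulo $k$ gives
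$$\mathbb P\Big(\sum_{t<n}\xi_t>\chi_n(k)\Big)\le\frac{\delta}{4n^2},\qquad\chi_n(k)=k\sqrt{2n\log(4kn^2/\delta)}.\tag{5}$$

**Returns to $s^\star$.** Without attack, $s^\star$ is reached within $K$ rounds from any history with probability at least $(\eta p_{\min})^K$. Hence there are $c_0\ge1$ and $\rho\in(0,1)$, depending only on the MDP and $\eta$, such that
$$\mathbb P_0(\tau_{t+L}>L\,|\,\mathcal H_t)\le c_0\rho^L\qquad\text{for all }t,L.\tag{6}$$
Here and below, conditioning $\mathbb P_0$ on a history means continuing that history without attack from $o_t$.

**Lemma 4.** *Let an $\eta$-exploring policy satisfy (6) for some $c_0,\rho$. There is a detector of level $\delta$ such that, under every attack and with probability at least $1-\delta$,*
$$N_n\le C(\eta^{-K}+c_0)\,n^{1-\alpha}\sqrt{\log(2/\delta)}\qquad\text{for all }n\le T.$$
*Almost surely on $\{T=\infty\}$, the bound holds for all large $n$. The constants $C,\alpha>0$ depend only on the MDP, the threat model and $\rho$.*

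*Proof.* Let $L_n=\lceil\log(n+1)/(4\log(1/\lambda))\rceil$. Raise the alarm at time $n+K$, for the first $n\ge1$ such that
$$Y_n>b\,\chi_n(K)\qquad\text{or}\qquad U_n(L_n)>L_n+c_0n\rho^{L_n}+\chi_n(L_n).$$
Without attack, $\mathbb E_0[Z_t|\mathcal F_t]=0$. Apply (5) to $w_tZ_t/b$, and to $\mathbf 1\{\tau_{t+L_n}>L_n\}-\min(1,c_0\rho^{L_n})$. The probability of a false alarm is then at most $\sum_n\delta/(2n^2)<\delta$.

Under any attack, (5) shows that $\sum_{t<n}X_t\le b\chi_n(K)$ for all $n$, with probability at least $1-\delta$. By the Borel–Cantelli lemma, this inequality holds almost surely for all large $n$. If it holds at $n$ and $T>n+K$, then (4) gives
$$N_n\le4\lambda^{-1}(n+1)^{1/4}\,b\,\chi_n(K)+L_n+c_0n\rho^{L_n}+\chi_n(L_n).$$
This has the required form, with $\alpha=\min\{1/5,\ \log\rho/(4\log\lambda)\}$. The last $K+1$ rounds before $T$ add at most $K+1$ violations. ∎

**Proof of Theorem 1.** (i) At each pair $s\sim o$, average finitely many simulations to obtain one whose support contains every covert move. Let $\phi^\circ$ use it. Then $s_t\sim o_t$ for all $t$, and $o_{t+1}$ has law $P(o_t,a_t)$ given $(\mathcal F_t,a_t)$.

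(ii) This follows from Lemma 4.

(iii) Let $\xi$ be a function of $\mathcal H_{t+k}$ with $|\xi|\le1$. The chain rule and the inequalities of Pinsker and Jensen give
$$\mathbb E\big|\mathbb E[\xi|\mathcal H_t]-\mathbb E_0[\xi|\mathcal H_t]\big|\le\sqrt{2(i_t+\dots+i_{t+k-1})}.$$
Apply this to $w_tZ_t/b$ and to $\mathbf 1\{\tau_{t+L}>L\}$. Taking expectations in (4) and averaging over $t$, we get
$$\limsup_n\frac{\mathbb EN_n}n\le2\lambda^{-L}b\sqrt{2KI}+c_0\rho^L+\sqrt{2LI}.$$
If $0<I<1$, take $L=\lceil\log(1/I)/(4\log(1/\lambda))\rceil$. If $I=0$, let $L\to\infty$. The case $I\ge1$ is trivial. ∎

### A.3 Proofs of Section 3.3

**Proof of Theorem 2.** Assume (a) and (b). Let $m$ be covert at $(s,o)$, and let $m'$ be covert at $(o,s)$. Composing independent simulations shows that $m'm$ is covert at $(s,s)$ and that $mm'$ is covert at $(o,o)$. By (a) and (2), $\kappa$ and $\kappa'$ are mutually inverse bijections between $\operatorname{succ}(s)$ and $\operatorname{succ}(o)$.

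Fixing $m'$, we see that all covert moves at $(s,o)$ have the same $\kappa$ on $\operatorname{succ}(s)$. By (2), in a covert round each outgoing edge is therefore followed with probability at least $q=\eta p_{\min}$, given $(\mathcal F_t,m_t)$.

Let $D=K^2$. At a vertex at distance $d\le D$ from the diagonal, put
$$\psi=\sum_{i=D-d+1}^{D}q^{-i}.$$
Put $\psi=0$ at pairs that are not vertices, and write $\psi_t=\psi(s_t,o_t)$. Then $0\le\psi\le\Psi:=Dq^{-D}$. A covert round on the diagonal leaves $\psi$ unchanged. In a covert round at distance $d\ge1$, the expected change of $\psi$ is at most
$$-q\cdot q^{-(D-d+1)}+(1-q)\sum_{i=1}^{D-d}q^{-i}=-1.$$
Hence, in every round,
$$\mathbf 1\{s_t\ne o_t\}+\mathbb E[\psi_{t+1}-\psi_t\,|\,\mathcal F_t,m_t]\le(1+\Psi)V_t.\tag{7}$$
The strong law for bounded martingale differences gives $M_n\le(1+\Psi)N_n+o(n)$ almost surely. Taking expectations in (7) gives $\mathbb EM_n\le(1+\Psi)\mathbb EN_n+\Psi$. Both claims now follow from Theorem 1.

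If (b) fails, start $\phi^\circ$ at a vertex that cannot reach the diagonal. Every report is then false.

Suppose that (a) fails. The identity move is covert on the diagonal and the MDP is communicating. So every vertex has a path of length at most $K$ to a vertex off the diagonal. By (2), under $\phi^\circ$ and an exploring policy, each edge has conditional probability bounded away from zero. Each block of $K+1$ rounds therefore contains a false report with conditional probability bounded away from zero. The same strong law concludes the proof. ∎

**Proof of Corollary 1.** Summing (1) over the cells of $\mathcal C_0$ shows that $\Lambda_S$ is constant on each cell of $\mathcal C_1$. If $\Lambda_S$ is injective, all cells are singletons, and every vertex lies on the diagonal.

For the second claim, assume that $K\ge2$. The number $\Lambda_S(s)$ is the maximum of $\sum_{s'}P(s'|s,a(s'))$ over all maps $a(\cdot):S\to A$. A nonconstant map gives a nonconstant affine function of $W_s$. A constant map gives $1$, which is the maximum only if all rows of $W_s$ coincide. Every level set of $W_s\mapsto\Lambda_S(s)$ is therefore null. By Fubini's theorem, so is the set $\{\Lambda_S(s)=\Lambda_S(o)\}$ for $s\ne o$. ∎

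### A.4 Proofs of Section 3.4

**Proof of Theorem 3.** In a communicating MDP the average-reward optimality equation has a solution [18]. Thus there is $u:S\to\mathbb R$ such that
$$\Delta(s,a)=h^\star+u(s)-r(s,a)-\sum_{s'}P(s'|s,a)u(s')\ge0,$$
with equality for some action $a^\star(s)$.

*The policy.* Let $\gamma>0$ be small, let $n$ be large, and put $\eta=n^{-\gamma}$ and $H=\lceil\gamma\log n\rceil$. The victim alternates between two phases.

- A *work phase* lasts $H$ rounds. She plays each action other than $a^\star(o_t)$ with probability $\eta$.
- In a *check phase*, she plays uniformly until $s^\star$ is reported.

Let $c_1,\rho$ be the constants in (6) for the uniform policy. The present policy is $\eta$-exploring, and satisfies (6) with the same $\rho$ and with $c_0=c_1\rho^{-H}$.

*False reports.* Use the detector of Lemma 4 at level $1/n$. Its exponent $\alpha$ does not depend on $\gamma$, whereas $\eta^{-K}$, $c_0$ and $\Psi$ are all $O(n^{C\gamma})$ for a constant $C$. Sum (7) up to $T\wedge n$ and take $\gamma$ small enough. Under every attack, this gives
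$$\mathbb EM_{T\wedge n}\le\Psi+(1+\Psi)\,\mathbb EN_{T\wedge n}=O(n^{1-\alpha/2}).$$
The bound remains true if the alarm is raised earlier.

*Reported loss.* Let $R_k=\sum_{t<k}(h^\star-r(o_t,a_t))$. Without attack, $R_k$ is the sum of $\sum_{t<k}\Delta(o_t,a_t)$, a martingale with bounded increments, and a bounded term. At most $n/H$ check phases start before time $n$, and each has bounded expected length. Doob's inequality therefore gives
$$\mathbb E_0\max_{0\le k\le n}R_k\le Q_n:=C\big(\eta n+n/H+\sqrt n\big).$$
Raise an additional alarm at the first $k\le n$ with $R_k>2Q_n/\delta$. By Markov's inequality, the total probability of a false alarm is at most $\delta/2+1/n\le\delta$.

Under any attack, $R_{T\wedge n}\le2Q_n/\delta+1$. The true loss exceeds the reported loss by at most $M_{T\wedge n}$. Hence $\mathcal R_n=O(n/\log n)$.

*The ergodic case.* Let $E_0=\{s^\star\}$ and $E_{i+1}=E_i\cup\{s:\ P(E_i|s,a)>0\text{ for all }a\}$. These sets grow until they equal $S$, since otherwise some stationary deterministic policy would have a closed set avoiding $s^\star$. So every policy reaches $s^\star$ within $K$ rounds with probability at least $p_{\min}^K$, and (6) holds with constants that do not depend on the policy. We may then omit the check phases, which removes the term $n/H$ from $Q_n$. ∎

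**Proof of Proposition 1.** Suppose that the two signal laws agree. Independently for each $s'\in\operatorname{succ}(s)$, draw $\kappa(s')$ from $\bar P(\cdot|o)$ conditioned on
$$\omega_j(o,\kappa(s'))=\omega_j(s,s').\tag{8}$$
We have $P(s'|s,a)=|A|\,\ell(s,s')_a\,\bar P(s'|s)$, and the factor $\ell(s,s')_a$ is determined by the signal. Under action $a$, a report $o'$ therefore has probability $|A|\,\ell(o,o')_a\,\bar P(o'|o)=P(o'|o,a)$. Thus $W_o\in\mathcal P_j(s)$, and by symmetry the polytopes agree. Every map that satisfies (8) has positive probability in this construction.

Conversely, suppose that the polytopes agree. Let $m$ be any random $\mathcal C_j$-move with $\mathbb E[mW_s]=W_o$. Independently draw a uniform action $a$ and $s'\sim P(s,a)$, and put $o'=\kappa(s')$. The posterior of $a$ is $\ell(s,s')$ given $(s',m)$, and it is $\ell(o,o')$ given $o'$. Hence $\ell(o,o')=\mathbb E[\ell(s,s')|o']$, and
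$$\mathbb E\|\ell(s,s')\|^2-\mathbb E\|\ell(o,o')\|^2=\mathbb E\|\ell(s,s')-\ell(o,o')\|^2\ge0.$$
The left side depends only on $s$ and $o$, so exchanging their roles shows that it is zero. Thus (8) holds almost surely, and the signal laws agree.

Taking $\mathcal C_j=\mathcal C$ gives the description of the covert moves. To decide securability, it suffices to perform at most $K$ refinements and to search a graph with at most $K^2$ vertices. ∎

**Proof of Theorem 4.** *Upper bound.* Let the adversary draw $s_0\sim\nu$, report a fixed representative of its cell, and then use (8) with $\mathcal C_j=\mathcal C$. The victim's history has a mixture of unattacked laws, so $\mathbb P(T=\infty)\ge1-\delta$.

The reports are generated from the cell of $s_0$, the true signals and independent randomness. The victim therefore implements a randomized policy of the partially observed MDP, and her expected average reward over $n$ rounds is at most $v_n$. If she secures $v$, Fatou's lemma gives $(1-\delta)v\le\liminf_nv_n$ for every $\delta>0$.

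*Lower bound.* Fix $\epsilon\in(0,1)$ and $n$. Choose $H$ so that every row of $\frac1H\sum_{k<H}\bar P^k$ is within $\epsilon$ of $\nu$ in total variation. In each block of $H+n$ rounds, the victim proceeds as follows.

1. She draws $k$ uniformly from $\{0,\dots,H-1\}$ and plays uniformly for $k$ rounds.
2. She runs a policy that attains $v_n$, using the reported cell and the reported signals. She replaces each action by a uniform one with probability $\epsilon/n$. If a reported transition is impossible, she continues with uniform actions.
3. She plays uniformly for the rest of the block.

Averaging over $k$ given her history yields an equivalent exploring policy, so Theorem 1 provides a detector.

Couple each block with a run that uses the same randomness but receives the true cell and signals. In that run, step 2 earns at least $n(v_n-2\epsilon)$ in conditional expectation, given the history before the block. By Proposition 1, the two runs agree unless the block contains a violation. Hence the reward of the block, plus $n$ times the indicator that it contains a violation, has conditional mean at least $n(v_n-2\epsilon)$.

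Almost surely on $\{T=\infty\}$, violations have frequency zero. By the martingale strong law, the victim secures every nonnegative $v\le n(v_n-2\epsilon)/(H+n)$. Let $n\to\infty$ along a subsequence that attains $\limsup_nv_n$, and then let $\epsilon\to0$. Together with the upper bound, this proves both claims. ∎

### A.5 Proof of Theorem 5

**Securability.** The MDP is communicating. If $\zeta>0$, then under every action each of the other states can lead to $\mathsf z$, and $\mathsf z$ can lead to each of them. So the MDP is then ergodic.

The sets of possible values of $\ell(s,\cdot)$ distinguish $\mathsf g_0$, $\mathsf g_1$, $\mathsf z$ and the pair $\{\mathsf b_0,\mathsf b_1\}$. The two $\mathsf b$-states have the same channel. These four sets are therefore the cells of $\mathcal C$. From any state, distinct successors have distinct signals, which gives (a) by Proposition 1. The identity move is covert at $(\mathsf b_0,\mathsf b_1)$ and at $(\mathsf b_1,\mathsf b_0)$, which gives (b).

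**The attack.** Fix $\epsilon\in(0,1/2)$ and start at $s_0=o_0=\mathsf z$. Reports of $\mathsf z$, $\mathsf b_0$ and $\mathsf b_1$ will always be true, and the report that follows one of them is true as well.

When $o_t=\mathsf g_i$, the adversary computes the victim's posterior probabilities
$$x=\mathbb P(s_t\in\{\mathsf b_0,\mathsf b_1\}\,|\,\mathcal H_t),\qquad y=\mathbb P(s_t=\mathsf g_{1-i}\,|\,\mathcal H_t).$$
It sets $\theta=\max(x-y,\epsilon)$ and reports as follows.

- If $s_{t+1}=\mathsf z$, it reports $\mathsf z$.
- If $s_{t+1}=\mathsf g_j$, it reports $\mathsf g_{1-j}$ with probability $\theta$, and $\mathsf g_j$ otherwise.
- If $s_{t+1}=\mathsf b_i$, it reports a uniform $\mathsf g$-state.
- If $s_{t+1}=\mathsf b_{1-i}$ and $s_t=\mathsf g_i$, it reports the truth.
- If $s_{t+1}=\mathsf b_{1-i}$ and $s_t$ is a $\mathsf b$-state, it reports the truth with probability $\min\{1,(x+y)/(2x)\}$, and a uniform $\mathsf g$-state otherwise.

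**Stealthiness.** The probability of moving to $\mathsf z$ is the same from all four hidden states. So $\mathsf z$ is reported with its nominal probability, and its absence carries no information about $s_t$. Condition on its absence, and write $x',y'$ for the posteriors after another report of a $\mathsf g$-state.

Under action $i$, the report is a uniform $\mathsf g$-state, exactly as without attack, and $x'=x+y/2$.

Under action $1-i$, the report is $\mathsf b_{1-i}$ with probability
$$\frac{1-x-y}2+\min\Big\{x,\frac{x+y}2\Big\}=\frac12-\frac{(y-x)^+}2.$$
Otherwise it is a uniform $\mathsf g$-state, and $x'=(x-y)^+$.

In both cases, $y'=\theta(1-x')\le x'+\epsilon$. Each sequence of $\mathsf g$-reports starts with $x=y=0$, so $y\le x+\epsilon$ always holds. The law of each report is therefore within $\epsilon/2$ of its nominal law in total variation. Bounding KL by the $\chi^2$-divergence gives $i_t\le\epsilon^2$.

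**Amplification.** Call round $t$ *calm* if $(o_t,a_t)=(\mathsf g_i,i)$ for some $i$. Along consecutive calm rounds, $x$ is nondecreasing. As long as $x_{t+1}\le1/2$, we have
$$x_{t+2}=x_t+\frac{y_t}2+\frac{\theta_t(1-x_{t+1})}2\ge x_t+\frac{\max(x_t,\epsilon)}4.$$
So $x+\epsilon$ grows by a factor of at least $9/8$ every two rounds, until $x\ge1/2$. Put
$$\Gamma=2\Big\lceil\frac{\log(1/\epsilon)}{\log(9/8)}\Big\rceil\le17\log(1/\epsilon)+2.$$
Call round $t$ *exposed* if rounds $t-\Gamma,\dots,t$ are all calm. In an exposed round, $x_t\ge1/2$. Given $(\mathcal H_t,a_t)$, the report is then false and the true reward is $0$ with probability at least $1/2$.

**Proof of (i).** Fix any policy and any detector of level $\delta$, and let $R$ be their worst-case expected loss. Take $\epsilon=n^{-2}$. Before time $T\wedge n$, let $J_1$ count the actions that are wrong for the report, and let $J_2$ count the exposed rounds.

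The case of no attack gives $\mathbb E_0J_1\le R$. The attack above gives $\mathbb EJ_2\le2R$. The two laws of $\mathcal H_n$ differ by at most $n\epsilon=1/n$ in total variation, so $\mathbb E_0J_2\le2R+1$.

Now consider the unattacked process in blocks of $\Gamma+3$ rounds. Under right actions, it is at a $\mathsf g$-state within two transitions with probability at least $1/2$. It then stays among these states for $\Gamma$ further transitions with probability $(1-\zeta)^\Gamma$. Couple the given policy with the policy of right actions until their first difference. Given the past, each block then contains a wrong action or an exposed round with probability at least $\frac12(1-\zeta)^\Gamma$.

Sum over the blocks that start before $T\wedge n$. At most one of them is incomplete, and $\mathbb E_0[T\wedge n]\ge(1-\delta)n$. Hence
$$3R+1\ge\mathbb E_0[J_1+J_2]\ge\frac{(1-\zeta)^\Gamma(1-\delta)\,n}{2(\Gamma+3)}-1.$$
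The lower bound follows from $\Gamma\le34\log n+2$ and $1-\zeta\ge e^{-2\zeta}$. For $\zeta=0$, Theorem 3 gives the matching upper bound.

**Proof of (ii).** Take $\epsilon=\sqrt\varepsilon$, so that $I\le\varepsilon$. Under this attack, a false report always has a different right action from the true state. The expected reward in round $t$ is therefore
$$1-2\eta-(1-3\eta)\,\mathbb P(o_t\ne s_t),$$
compared with $1-2\eta$ without attack.

After an action that is right for the report, the next report has exactly its nominal law. So each round $t\ge\Gamma+2$ is exposed with probability at least $\frac12\big((1-\zeta)(1-2\eta)\big)^{\Gamma+3}$. Since $1-3\eta\ge1/4$, the expected reward in each such round drops by at least
$$\tfrac1{16}\big((1-\zeta)(1-2\eta)\big)^{\Gamma+3}\ge\tfrac1{16}\,e^{-2(\zeta+2\eta)(\Gamma+3)}\ge c'\varepsilon^{17(\zeta+2\eta)}.\qquad∎$$
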